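\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\alg}{\textit{Pass-the-Pivot}}
\newcommand{\pac}{\textbf{$(\epsilon,\delta)$-PAC-Rank}}

\title{\bfseries Active Ranking with Subset-wise Preferences\\ in a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit probably approximately correct (PAC) ranking of $n$ items in the Plackett-Luce model, where a learner repeatedly offers $k$ items and sees the top $m$ of them in a random ranking. The main result of Saha and Gopalan is that $\Theta\big(\frac{n}{m\epsilon^2}\ln\frac{n}{\delta}\big)$ rounds are sufficient for this task, and necessary for symmetric algorithms. We give a short proof of both bounds, for all $m\le k$ and with no assumption on the ratios of the weights. The known algorithms first search for a nearly best item and then measure every item against it. We show that the search can be omitted. One pass with a moving reference item suffices, and its analysis consists of a binomial tail bound and a one-line invariant. The lower bound follows by averaging the standard change-of-measure inequality over a hypercube of instances, and it holds for all algorithms, symmetric or not.
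\end{abstract}

\section{Introduction}

Sorting from unreliable comparisons is a well-established problem, studied since at least \citet{Feige}. In many applications a comparison involves more than two items: a user is shown a list and picks a favourite, or a few favourites in order. It is then natural to ask how the cost of ranking depends on the length $k$ of the list and the number $m$ of picks.

\citet{SG} answered this question for the Plackett-Luce (PL) model. Ranking $n$ items up to a tolerance $\epsilon$ on their weights, with confidence $1-\delta$, takes $\Theta\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ rounds, whatever the value of $k$. This paper gives a simpler proof of their sample complexity theorem, using a different algorithm. Its contributions are as follows:

\begin{enumerate}
\item We show that the number of times $i$ is seen to beat $j$ is binomial with success probability $c_{ij}\theta_i$, where $c_{ij}=c_{ji}\ge\frac{m}{3k}$ for \emph{every} pair, however weak (Section~\ref{sec:est}). Winner feedback and top-$m$ feedback therefore need only one analysis.

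\item We give a one-pass algorithm that uses $O\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ rounds (Section~\ref{sec:alg}). This is the guarantee of Theorems 8, 9 and 17 of \citet{SG}.\footnote{Numbers refer to the arXiv version of that paper.} The algorithm has no best-item subroutine, and the proof never needs to show that any item it selects is good.

\item We prove the matching lower bounds, Theorems 12, 14 and 15 of \citet{SG}, by one argument and without their symmetry assumption (Section~\ref{sec:lb}).
\end{enumerate}

The main technical point concerns the reference item, or \emph{pivot}. We hand this role to a new item whenever it looks more than twice as strong as the current pivot, and we convert all earlier scores to the new unit. Each conversion adds an error proportional to the score being converted, but it also at least halves that score. The errors thus form a geometric series, regardless of how often the pivot changes. Apart from basic properties of relative entropy, we use only Bernstein's inequality and the bandit change-of-measure inequality. Complete proofs are in the appendix.

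\medskip\noindent\textbf{Related Work.}
For pairwise comparisons, PAC ranking was studied by \citet{Szorenyi} and \citet{Fal17,Fal18}. For $m=1$ and general $k$, \citet{Ren18} obtain the optimal upper bound when the weight ratios are bounded by a constant. They also prove the $m=1$ lower bound for all algorithms, by a reduction from the subset selection bound of \citet{Kal}. \citet{Chi} solve the harder problem of learning all choice distributions, using pairwise queries, noisy sorting, clustering and a forest of ratio estimates. \citet{Alo} always play the full set and put the tolerance on the utilities (log-weights), which is a different objective.

The only treatment of our problem for general $(k,m)$ that we know is that of \citet{SG}. Their upper bound combines a best-item subroutine, a coupling or renewal argument for random sample sizes, a tail bound on the number of appearances of the pivot, and a conversion of estimated gaps into gaps of weights. Their lower bound uses a symmetry lemma and a case analysis of divergences. None of these steps is needed here.

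Several of our ingredients are borrowed. Groups that share a pivot, and hard instances with three weight levels, come from \citet{SG}. A running winner that yields only to a clearly better challenger is used for best-item search by \citet{Fal17} and \citet{SGb}. The consistency of rank-breaking for top-$m$ data is known \citep{Azari,Khetan}. \citet{Chi} multiply ratio estimates between representatives of increasing weight, and rescaling to a running maximum is familiar from the online softmax \citep{Milakov}. Our lower bound combines the hypercube of \citet{Assouad} with the convexity step of \citet{GMS}. The idea that $\ln n$ arises because many wrong answers share one error budget appears in \citet{Kal}, \citet{SG} and \citet{Ren19}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\1(\cdot)$ for an indicator and $\KL$ for relative entropy. The function $\kl(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ is jointly convex. On the region $p\ge q$ it is nondecreasing in $p$ and nonincreasing in $q$.

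\subsection{The Plackett-Luce (PL) Model}

Each item $i\in[n]$ has a weight $\theta_i>0$. A \emph{draw} from a nonempty set $R\subseteq[n]$ returns $i\in R$ with probability $\theta_i/\sum_{j\in R}\theta_j$. Multiplying all weights by a constant does not change these probabilities.

\subsection{Two Standard Inequalities}

If $X$ is binomial with mean at most $M$, Bernstein's inequality \citep[Chapter 2]{BLM} gives $\Pr(|X-\E X|\ge x)\le2\exp\big(-\frac{x^2}{2M+2x/3}\big)$ for $x>0$. In particular,
\begin{equation}\label{eq:bern}
\Pr\big(|X-\E X|\ge\eta M\big)\le 2e^{-\eta^2M/3}\qquad\text{for }0<\eta\le1.
\end{equation}

Next, consider a bandit problem with finitely many arms $S$. Let $\nu=(\nu_S)$ and $\nu'=(\nu'_S)$ be two assignments of feedback distributions, with $\nu_S$ and $\nu'_S$ mutually absolutely continuous for each $S$. Suppose that an algorithm stops almost surely under both, having played arm $S$ a total of $N_S$ times. Then every event $\cE$ determined by its run satisfies
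\begin{equation}\label{eq:com}
\sum_S\E_\nu[N_S]\,\KL(\nu_S,\nu'_S)\ \ge\ \kl\big({\Pr}_\nu(\cE),{\Pr}_{\nu'}(\cE)\big)
\end{equation}
\citep[Lemma 1]{KCG}. This covers randomized algorithms, by conditioning on the random seed and using the convexity of $\kl$.

\section{Problem Setup}\label{sec:setup}

Fix $n\ge3$, $2\le k\le n$ and $1\le m\le k$. An \emph{instance} is an unknown weight vector normalized by $\max_i\theta_i=1$. The labels of the items are arbitrary, and ties are allowed. A ranking is a permutation $\sigma$, with $\sigma(i)$ the position of item $i$.

\begin{defn}[$\epsilon$-Best-Ranking]
A ranking $\sigma$ is an $\epsilon$-Best-Ranking if $\sigma(i)<\sigma(j)$ whenever $\theta_i\ge\theta_j+\epsilon$.
\end{defn}

\subsection{Feedback Models}

In each round the learner \emph{plays} a set $S$ of exactly $k$ items, chosen in view of the past. Under \textbf{top-$m$ ranking (TR)} feedback it sees, in order, the results of $m$ fresh draws from $S$ without replacement. We write $R_\ell$ for the set from which the $\ell$-th draw is made, so that $R_1=S$. \textbf{Winner (WI)} feedback is the case $m=1$, and \textbf{full ranking (FR)} feedback is the case $m=k$.

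\subsection{Performance Objective: Correctness and Sample Complexity}

Let $\epsilon,\delta\in(0,1)$. An algorithm is \pac\ if, on every instance, it stops almost surely and returns an $\epsilon$-Best-Ranking with probability at least $1-\delta$. Its \emph{sample complexity} on an instance is $\E[\tau]$, where $\tau$ is the number of rounds played.

\section{Parameter Estimation from Top-$m$ Preference Data}\label{sec:est}

\subsection{Pairwise Wins via Rank-Breaking}

For distinct $i,j\in S$, say that $i$ \emph{beats} $j$ in a play of $S$ if one of the $m$ draws returns $i$ while $j$ is still undrawn. If neither item is drawn, neither beats the other. We do not condition on the pair being compared, so no random sample sizes arise.

\begin{restatable}[Win probabilities]{lem}{lemwin}\label{lem:win}
For every $k$-set $S$ and all distinct $i,j\in S$, there is a number $c_{ij}=c_{ji}\ge\frac m{3k}$, depending on $S$ and the instance, such that $\Pr(i\text{ beats }j)=c_{ij}\theta_i$ in a play of $S$.
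\end{restatable}

\subsection{Estimating Relative PL Scores}

The unknown factor $c_{ij}$ cancels in a ratio of win counts. We measure the error of such a ratio $\rho$ by $|\rho\theta_j-\theta_i|$. Since we never divide by a weight, no weight has to be large.

\begin{restatable}[Ratio estimates]{lem}{lemratio}\label{lem:ratio}
Let $\eta\in(0,1]$. Play a fixed $k$-set $S$ for $t$ rounds, and let $w_{ij}$ count the rounds in which $i$ beats $j$. With probability at least $1-2k^2e^{-\eta^2mt/(9k)}$, all distinct $i,j\in S$ and all $\rho\ge0$ satisfy
\[
w_{ij}=\rho\,w_{ji}\quad\Longrightarrow\quad|\rho\theta_j-\theta_i|\le(1+\rho)\eta .
\]
\end{restatable}

Both lemmas are proved in Appendix~\ref{app:est}.

\section{Algorithm for WI and TR Feedback}\label{sec:alg}

\alg\ (Algorithm~\ref{alg:main}) goes through the items once. It keeps a pivot $b$ and, for each item $j$ seen so far, a score $s_j$ that estimates $\theta_j$ in units of $\theta_b$. A new item is either scored against the pivot or becomes the pivot. In the second case the old scores are converted to the new unit.

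\begin{algorithm}[H]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $k$, $m$, tolerance $\epsilon$, confidence parameter $\delta$
\STATE \textbf{Initialize:} $\eta\leftarrow\frac{\epsilon}{20}$, \ $t\leftarrow\big\lceil\frac{9k}{m\eta^2}\ln\frac{2n^3}{\delta}\big\rceil$, \ $b\leftarrow1$, \ $s_1\leftarrow1$
\STATE Split $\{2,\dots,n\}$ into $G=\lceil\frac{n-1}{k-1}\rceil$ groups $\cG_1,\dots,\cG_G$ of size at most $k-1$
\FOR{$g=1,\dots,G$}
\STATE Choose any $k$-set $S\supseteq\cG_g\cup\{b\}$, play it $t$ times, and let $w_{ij}$ be the win counts in these plays
\FOR{each $i\in\cG_g$ in turn}
\IF{$w_{ib}\le2w_{bi}$}
\STATE (\emph{Keep}) \ $s_i\leftarrow w_{ib}/w_{bi}$, where $0/0=0$
\ELSE
\STATE (\emph{Pass}) \ Multiply all existing scores by $w_{bi}/w_{ib}$; then $s_i\leftarrow1$ and $b\leftarrow i$
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} The items in decreasing order of score, with ties broken arbitrarily
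\end{algorithmic}
\end{algorithm}

\begin{restatable}[\alg: Correctness and Sample Complexity]{thm}{thmub}\label{thm:ub}
For all $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:main} is \pac\ under top-$m$ feedback. Every run uses $O\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ rounds, with an absolute implied constant.
\end{restatable}

The proof (Appendix~\ref{app:ub}) checks that \emph{Keep} and \emph{Pass} both preserve the invariant
\begin{equation}\label{eq:inv}
|\theta_bs_j-\theta_j|\le(9-3s_j)\,\eta\qquad\text{for every item $j$ scored so far.}
\end{equation}
The amount $3s_j\eta$ is held in reserve for future changes of pivot. Each change costs at most $\frac32\eta$ times the current score, and $\frac32\big(1+\frac12+\frac14+\cdots\big)=3$.

\begin{rem}
As written, the top-$m$ algorithm of \citet[Algorithm 5]{SG} calls a pivot search designed for winner feedback, whose cost has no factor $1/m$. That route therefore also needs a top-$m$ search procedure, such as those of \citet{SGb}. Theorem~\ref{thm:ub} needs neither.
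\end{rem}

\section{Lower Bound}\label{sec:lb}

We now show that Theorem~\ref{thm:ub} is optimal in order, for every $k$ and $m$.

\begin{restatable}[Lower Bound on Sample Complexity]{thm}{thmlb}\label{thm:lb}
Let $0<\epsilon<\frac12$ and $0<\delta\le1-\frac1n$. For every \pac\ algorithm with top-$m$ feedback there is an instance on which
\[
\E[\tau]\ \ge\ \frac{(1-2\epsilon)(n-1)}{4m\epsilon^2}\;\kl\Big(1-\delta,\frac{\delta}{n-1}\Big).
\]
For $\epsilon\le\frac1{\sqrt8}$ and $\delta\le\frac12$, this is at least $\frac{n-1}{140\,m\epsilon^2}\ln\frac{n-1}{\delta}=\Omega\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$.
\end{restatable}

\noindent\textbf{The hard instances.} Put $d=n-1$, $\mu=1-\epsilon$ and $\lambda=1-2\epsilon$. For each $A\subseteq[d]$ define
\[
\theta_a=1\ \ (a\in A),\qquad\theta_n=\mu,\qquad\theta_a=\lambda\ \ (a\in[d]\setminus A).
\]
For $A=\emptyset$ the normalized instance is obtained by dividing by $\mu$, which widens the gaps and leaves the feedback unchanged. Let $\nu^A_S$ be the law of the feedback from $S$ in instance $A$. Write $A\oplus a$ for the set $A$ with the membership of $a$ flipped. One play says little about these $d$ neighbours of $A$, even in total:

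\begin{restatable}[Information in one play]{lem}{lemkl}\label{lem:kl}
Let $\kappa=\lambda+\frac1\lambda-2$. For every $A\subseteq[d]$ and every $k$-set $S$,
\[
\sum_{a\in[d]}\KL\big(\nu^A_S,\nu^{A\oplus a}_S\big)\le m\kappa .
\]
\end{restatable}

On the other hand, a correct ranking reveals $A$ as the set of items placed ahead of item $n$. The $d$ neighbours of the true set are distinct wrong answers, so on average each is returned with probability at most $\delta/d$. Inequality~\eqref{eq:com} turns these two facts into the theorem. Appendix~\ref{app:lb} gives the full proof.

\begin{rem}
\citet{SG} state their bound for fixed $\delta$ up to $1$. No constant can be uniform over that range, since a random permutation succeeds without any samples once $\delta\ge1-1/n!$. However, $\kl(1-\delta,\delta/d)\ge(1-\delta)\ln\frac d\delta-\ln2$, so Theorem~\ref{thm:lb} gives the stated order for every fixed $\delta\in(0,1)$ as $n$ grows.
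\end{rem}

The \emph{multiplicative} objective asks instead that $\sigma(i)<\sigma(j)$ whenever $\frac{\theta_i}{\theta_i+\theta_j}\ge\frac12+\epsilon$. The same argument applies to it.

\begin{restatable}[Multiplicative Objective]{thm}{thmmult}\label{thm:mult}
Let $0<\epsilon\le\frac1{\sqrt8}$ and $0<\delta\le1-\frac1n$. For every $(\epsilon,\delta)$-PAC algorithm for the multiplicative objective with top-$m$ feedback, there is an instance on which $\E[\tau]\ge\frac{n-1}{256\,m\epsilon^2}\,\kl\big(1-\delta,\frac\delta{n-1}\big)$.
\end{restatable}

\section{Conclusion and Future Work}

The sample complexity of PAC ranking in the PL model has a short derivation that treats winner and top-$m$ feedback together. The upper bound needs no good pivot in advance, because a change of pivot shrinks old scores fast enough to pay for the error it introduces. The lower bound needs no symmetry, because averaging over all sets $A$ serves the same purpose.

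It would be interesting to know whether a moving pivot can also simplify the stronger learning guarantees of \citet{Chi}, and whether it has a counterpart in other random utility models.

\appendix
\section*{\centering Supplementary Material}

\section{Appendix for Section~\ref{sec:est}}\label{app:est}

\subsection{Proof of Lemma~\ref{lem:win}}

\lemwin*

\begin{proof}
Summing over the draw at which $i$ beats $j$ gives $\Pr(i\text{ beats }j)=c\,\theta_i$, where
\[
c=\E\Bigg[\sum_{\ell=1}^m\frac{\1(i,j\in R_\ell)}{\sum_{h\in R_\ell}\theta_h}\Bigg]
\]
is symmetric in $i$ and $j$. Hence the event that neither item is drawn has probability $1-c\theta_i-c\theta_j\ge1-2c$. On that event each of the $m$ summands is at least $1/k$. Therefore $c\ge\frac mk(1-2c)$, which gives $c\ge\frac m{k+2m}\ge\frac m{3k}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}}

\lemratio*

\begin{proof}
By Lemma~\ref{lem:win}, $w_{ij}$ is binomial with mean $tc_{ij}\theta_i\le tc_{ij}$. Put $u_{ij}=w_{ij}/(tc_{ij})$. Apply \eqref{eq:bern} with $M=tc_{ij}\ge\frac{mt}{3k}$ and take a union bound. With the stated probability, $|u_{ij}-\theta_i|\le\eta$ for all ordered pairs. If $w_{ij}=\rho w_{ji}$, then $u_{ij}=\rho u_{ji}$ because $c_{ij}=c_{ji}$, and so
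\[
|\rho\theta_j-\theta_i|\le\rho\,|\theta_j-u_{ji}|+|u_{ij}-\theta_i|\le(1+\rho)\eta .\qedhere
\]
\end{proof}

\section{Appendix for Section~\ref{sec:alg}}\label{app:ub}

\subsection{Proof of Theorem~\ref{thm:ub}}

\thmub*

\begin{proof}
Since $G\le3n/k$ and $m\le k$, the number of rounds is $Gt=O\big(\frac n{m\epsilon^2}\ln\frac n\delta\big)$.

Each set $S$ is fixed before its $t$ plays begin. Conditionally on the past, the conclusion of Lemma~\ref{lem:ratio} therefore fails for it with probability at most $2k^2\cdot\frac{\delta}{2n^3}\le\frac\delta n$. So with probability at least $1-\delta$ the conclusion holds for all $G\le n$ groups, and we assume this from now on. While a group is processed the pivot stays in $S$, so the lemma applies to every pair $(i,b)$ that the algorithm examines.

All scores are nonnegative. We prove the invariant \eqref{eq:inv}, namely $|\theta_bs_j-\theta_j|\le(9-3s_j)\eta$, by induction. It always holds for $j=b$, since $s_b=1$. In particular it holds at the start. Let $i$ be the next item.

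\textbf{Case 1 (Keep).} The pivot and the old scores do not change. We have $w_{ib}=s_iw_{bi}$ and $s_i\le2$, also when both counts are zero. By Lemma~\ref{lem:ratio},
\[
|\theta_bs_i-\theta_i|\le(1+s_i)\eta\le(9-3s_i)\eta .
\]

\textbf{Case 2 (Pass).} The pivot changes from $b$ to $i$, and each old score $s_j$ becomes $\rho s_j$, where $\rho=w_{bi}/w_{ib}<\frac12$. Lemma~\ref{lem:ratio} gives $|\rho\theta_i-\theta_b|\le\frac32\eta$. Hence
\[
|\theta_i\,\rho s_j-\theta_j|\le s_j|\rho\theta_i-\theta_b|+|\theta_bs_j-\theta_j|\le\Big(9-\frac32s_j\Big)\eta\le(9-3\rho s_j)\eta .
\]

At the end, $|\theta_bs_j-\theta_j|\le9\eta$ for all $j\in[n]$. If $\theta_i\ge\theta_j+\epsilon$, then $\theta_b(s_i-s_j)\ge\epsilon-18\eta>0$, so $i$ is ranked ahead of $j$.
\end{proof}

\section{Appendix for Section~\ref{sec:lb}}\label{app:lb}

We write $\Pr_A$ and $\E_A$ for probability and expectation in instance $A$.

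\subsection{Proof of Lemma~\ref{lem:kl}}

\lemkl*

\begin{proof}
Consider one draw from a set $R$. Let $p_a=p_a(R)$ be the probability that it returns $a$ in instance $A$, so that $p_a=0$ if $a\notin R$. Passing to $A\oplus a$ multiplies $\theta_a$ by some $r\in\{\lambda,1/\lambda\}$, and multiplies the total weight of $R$ by $1+p_a(r-1)$. By $\ln x\le x-1$, the divergence from the old law of the draw to the new one is
\[
\ln\big(1+p_a(r-1)\big)+p_a\ln\frac1r\ \le\ p_a\Big(r+\frac1r-2\Big)=\kappa\,p_a .
\]
The chain rule now gives $\KL(\nu^A_S,\nu^{A\oplus a}_S)\le\kappa\sum_{\ell=1}^m\E_A[p_a(R_\ell)]$. Sum over $a$ and use $\sum_ap_a(R_\ell)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\thmlb*

\begin{proof}
Let $T=\max_A\E_A[\tau]$, which we may assume finite. Let $\hat A$ be the set of items that the algorithm ranks ahead of item $n$. In instance $A$, every $\epsilon$-Best-Ranking has $\hat A=A$. Thus, for every $A$,
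\begin{equation}\label{eq:pac}
{\Pr}_A(\hat A=A)\ge1-\delta\qquad\text{and}\qquad\sum_{a\in[d]}{\Pr}_A(\hat A=A\oplus a)\le\delta .
\end{equation}
Apply \eqref{eq:com} to the instances $A$ and $A\oplus a$ and the event $\{\hat A=A\}$, with the $k$-sets as arms. Summing over $a$, and using Lemma~\ref{lem:kl} and $\sum_SN_S=\tau$, we get
\[
m\kappa T\ \ge\ \sum_{a\in[d]}\kl\big({\Pr}_A(\hat A=A),\,{\Pr}_{A\oplus a}(\hat A=A)\big).
\]
Now let $A\subseteq[d]$ and $a\in[d]$ be uniform and independent. By \eqref{eq:pac}, the first argument of $\kl$ has mean at least $1-\delta$. The second argument equals $\Pr_B(\hat A=B\oplus a)$ with $B=A\oplus a$. The pair $(B,a)$ is again uniform, so by \eqref{eq:pac} this argument has mean at most $\delta/d$, and $\delta/d\le1-\delta$ by hypothesis. Joint convexity and monotonicity of $\kl$ give
\begin{equation}\label{eq:final}
m\kappa T\ \ge\ d\cdot\kl(1-\delta,\delta/d).
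\end{equation}
Since $\kappa=\frac{4\epsilon^2}{1-2\epsilon}$, this is the first claim.

For the second claim, put $q=\delta/d\le\frac14$. The function $4q^{4/5}(1-q)$ is increasing on $(0,\frac14]$ and equals $3/4^{4/5}<1$ at $q=\frac14$. So $4q(1-q)\le q^{1/5}$, and
\[
\kl(1-\delta,q)\ge\kl\big(\tfrac12,q\big)=\frac12\ln\frac1{4q(1-q)}\ge\frac1{10}\ln\frac1q .
\]
Finally, $\frac{1-2\epsilon}{40}\ge\frac1{140}$ for $\epsilon\le\frac1{\sqrt8}$.
\end{proof}

\begin{rem}
Our hard instances have ties, as do those of \citet{SG}. The ties are not essential. For small $\gamma>0$, give item $a\in[d]$ the weight $1-a\gamma$ if $a\in A$ and $\lambda-(n+a)\gamma$ otherwise, give item $n$ the weight $\mu-n\gamma$, and normalize. All weights are then distinct, and \eqref{eq:pac} still holds. The proof of Lemma~\ref{lem:kl} gives a constant that tends to $\kappa$ as $\gamma\to0$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:mult}}

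\thmmult*

\begin{proof}
Use the same instances with $\mu=\frac{1-2\epsilon}{1+2\epsilon}$ and $\lambda=\mu^2$. Then $\frac1{1+\mu}=\frac\mu{\mu+\lambda}=\frac12+\epsilon$, so a correct ranking again has $\hat A=A$. Lemma~\ref{lem:kl} did not use the value of $\lambda$, so \eqref{eq:pac} and \eqref{eq:final} hold as before. Now
\[
\kappa=\Big(\frac1\mu-\mu\Big)^2=\Big(\frac{8\epsilon}{1-4\epsilon^2}\Big)^2\le256\,\epsilon^2 .\qedhere
\]
\end{proof}

\end{document}
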